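# Bayes risk, expected-loss solvers, and a complexity gap for coherent risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes risk measure can be minimized by solving a one-parameter family of expected-loss problems. We determine which coherent risk measures share this advantage. We count the calls to a black-box expected-loss solver that a deterministic method needs to minimize a risk measure, to accuracy $\varepsilon$, over an unknown finite set of distributions whose supports and densities obey a given bound. For every law-invariant coherent risk measure on $\mathcal L^\infty$ and every sufficiently large bound, this number is either $O(\varepsilon^{-1/2})$ or at least of order $\varepsilon^{-1}$. If the loss functions are fixed in advance, the first case holds exactly for mixtures of an Expected Shortfall (ES) and the mean, the higher-moment risk measures, and the Entropic Value-at-Risk. If they are chosen sequentially, it holds exactly for the essential supremum and the coherent minima of two generalized Haezendonck–Goovaerts risk measures. Within the same class, only the mixtures of an ES and the mean can be approximated within $\varepsilon$ on these distributions by Bayes risks with $o(1/\varepsilon)$ actions. No continuity or representation of the risk measure is assumed.

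**Keywords:** Bayes risk, Expected Shortfall, Entropic Value-at-Risk, Haezendonck–Goovaerts risk measures, oracle complexity

## 1 Introduction

Embrechts et al. (2021) call $\mathcal R$ a *Bayes risk measure* if
$$\mathcal R(X)=\min_{x\in\mathbb R}\mathbb E[L(x,X)] \tag{1}$$
for a loss function $L$ whose set of minimizers is translation invariant. They prove that the coherent Bayes risk measures are the mixtures of an Expected Shortfall (ES) and the mean. One reason to study (1) is optimization. If a decision $a$ produces the loss $X_a$, then
$$\min_a\mathcal R(X_a)=\min_{x\in\mathbb R}\ \min_a\mathbb E[L(x,X_a)].$$
The inner problem minimizes an expected loss. It can often be solved, for instance by dynamic programming, even when the decision problem is not convex.

The characterization of (1) leaves open which risk measures have this advantage. Without a condition on the minimizer, the dimension of $x$ has no meaning, since one real number can encode several. With translation invariance, both the average of two ES and the Entropic Value-at-Risk (EVaR) are excluded; see Theorem 1 and Examples 2 and 3 of Embrechts et al. (2021), in the numbering of the March 2021 version. Yet EVaR can be minimized by a one-dimensional search, whereas the average of two ES appears to need a two-dimensional one.

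In this paper we count the expected-loss problems that must be solved to reach accuracy $\varepsilon$, allowing arbitrary bounded loss functions. The count is $N^{\rm seq}$ if the problems are chosen one after another, and $N^{\rm par}$ if they are fixed in advance. We also consider the number $N^{\rm B}$ of actions that a Bayes risk needs in order to approximate $\mathcal R$ within $\varepsilon$. The table below summarizes our results. It covers all law-invariant coherent risk measures on $\mathcal L^\infty$, for deterministic methods and distributions with bounded supports and densities. Precise definitions are in Section 2.

| Risk measure | $N^{\rm seq}$ | $N^{\rm par}$ | $N^{\rm B}$ |
|---|---|---|---|
| Mean | $1$ | $1$ | $1$ |
| Other ES/$\mathbb E$-mixtures | $\asymp\varepsilon^{-1/2}$ | $\asymp\varepsilon^{-1/2}$ | $\asymp\varepsilon^{-1/2}$ |
| Higher-moment risk measures, EVaR | $\asymp\varepsilon^{-1/2}$ | $\asymp\varepsilon^{-1/2}$ | $\gtrsim\varepsilon^{-1}$ |
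| Other expectiles, essential supremum | $\lesssim\log(1/\varepsilon)$ | $\gtrsim\varepsilon^{-1}$ | $\gtrsim\varepsilon^{-1}$ |
| Other minima of two generalized Haezendonck–Goovaerts risk measures | $\asymp\varepsilon^{-1/2}$ | $\gtrsim\varepsilon^{-1}$ | $\gtrsim\varepsilon^{-1}$ |
| All others | $\gtrsim\varepsilon^{-1}$ | $\gtrsim\varepsilon^{-1}$ | $\gtrsim\varepsilon^{-1}$ |

Our main results, Theorems 1 and 2, establish the gap between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ and identify all risk measures below it. The count singles out ES, the higher-moment risk measures, EVaR and the Haezendonck–Goovaerts risk measures, although these were introduced for different purposes. Corollary 1 reaches the conclusion of the ES characterization of Embrechts et al. (2021) from a hypothesis that involves neither an exact representation nor an estimator.

Reductions to expected-loss problems are known for particular risk measures. See Rockafellar and Uryasev (2002) and Bäuerle and Ott (2011) for ES, Ben-Tal and Teboulle (2007) and Wang et al. (2024) for optimized certainty equivalents, Bäuerle and Glauner (2021) for spectral risk measures, and Hau et al. (2023) and Marthe et al. (2025) for EVaR. Nikolova (2010) and Goyal and Ravi (2013) reduce mean-risk and other low-rank objectives to linear optimization. These papers start from a formula for the objective, whereas we derive the formula from the number of calls. The lower bounds of Levy et al. (2020) concern a different resource, namely samples in convex problems.

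The closest characterization results are those of Embrechts et al. (2021), the axiomatization of optimized certainty equivalents by Blier-Wong et al. (2026), and the characterization of expectiles through elicitability by Bellini and Bignozzi (2015) and Ziegel (2016). Frongillo and Kash (2021) measure the complexity of a functional by the dimension of a report, which requires regularity conditions on the report. Our proofs use the local utility functions of Machina (1982) and a variant of the hiding sets of Kaibel and Weltge (2015). The exponent $1/2$ per dimension is familiar from polyhedral approximation of convex bodies (Dudley (1974)).

## 2 Risk measures and expected-loss solvers

### 2.1 Risk measures

Let $\mathcal L^\infty$ be the space of bounded random variables on an atomless probability space, where positive values represent losses. Throughout, $\mathcal R:\mathcal L^\infty\to\mathbb R$ is *law invariant* and *coherent* (Artzner et al. (1999)), that is, monotone, translation invariant, convex and positively homogeneous. Such a risk measure respects convex order (e.g., Proposition 3.2 of Mao and Wang (2020)), so $\mathbb E[X]\le\mathcal R(X)\le\operatorname{ess\,sup}X$.

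We identify distributions with distribution functions, write $\mathcal R(F)=\mathcal R(X)$ for $X\sim F$, and put $\langle\ell,F\rangle=\int\ell\,\mathrm dF$. "Increasing" is meant in the weak sense. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Three measures of complexity

For $K\ge1$, let $\mathcal M_K$ be the set of distributions on $[-K,K]$ with a density bounded by $K$. A *menu* is a nonempty finite set $\mathcal A\subset\mathcal M_K$, representing the loss distributions of the available decisions. A *loss function* is a Borel function that is bounded on $[-K,K]$. A *solver* for $\mathcal A$ assigns to each loss function $\ell$ an element of $\arg\min_{F\in\mathcal A}\langle\ell,F\rangle$.

**Definition 1.** A *method with $n$ calls* submits loss functions $\ell_1,\dots,\ell_n$ to a solver and receives the answers $G_1,\dots,G_n$. Each $\ell_i$ is a function of $G_1,\dots,G_{i-1}$. The method is *$\varepsilon$-accurate* if, for every menu $\mathcal A\subset\mathcal M_K$ and every solver for $\mathcal A$,
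$$\min_i\mathcal R(G_i)\le\min_{F\in\mathcal A}\mathcal R(F)+\varepsilon.$$
Let $N_K^{\rm seq}(\varepsilon)$ be the least $n$ for which an $\varepsilon$-accurate method exists. Let $N_K^{\rm par}(\varepsilon)$ be the least such $n$ when the $\ell_i$ may not depend on the answers.

**Definition 2.** Let $N_K^{\rm B}(\varepsilon)$ be the least $n$ for which there are loss functions $\ell_1,\dots,\ell_n$ with
$$\Big|\mathcal R(F)-\min_i\langle\ell_i,F\rangle\Big|\le\varepsilon,\qquad F\in\mathcal M_K.$$

All three numbers increase with $K$ and may be infinite. Submitting the loss functions of Definition 2 to a solver shows that
$$N_K^{\rm seq}(2\varepsilon)\le N_K^{\rm par}(2\varepsilon)\le N_K^{\rm B}(\varepsilon). \tag{2}$$

We write $N\lesssim g(\varepsilon)$ if $N_K(\varepsilon)=O(g(\varepsilon))$ as $\varepsilon\downarrow0$ for *every* $K$. We write $N\gtrsim g(\varepsilon)$ if, for *some* $K$ and $c>0$, we have $N_K(\varepsilon)\ge c\,g(\varepsilon)$ for all small $\varepsilon$. The symbol $\asymp$ means that both hold.

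The following observation is the source of our main lower bounds.

**Proposition 1.** *Let $m\ge2$, and let $F_i$ and $F_{ij}$, for distinct $i,j\in\{1,\dots,m\}$, belong to $\mathcal M_K$. Each condition below is required for all $i\ne j$.*

*(i) If $\mathcal R(F_i)=r$, $\mathcal R(F_{ij})>r+\varepsilon$, and $(F_i+F_j)/2$ is a mixture of $F_{ij}$ and $F_{ji}$, then $N_K^{\rm seq}(\varepsilon)\ge m$.*

*(ii) If $\mathcal R(F_{ij})>\mathcal R(F_i)+\varepsilon$ and $F_i+F_j=F_{ij}+F_{ji}$, then $N_K^{\rm par}(\varepsilon)\ge m$.*

*(iii) If $\mathcal R(F_{ij})+\mathcal R(F_{ji})>\mathcal R(F_i)+\mathcal R(F_j)+4\varepsilon$ and $F_i+F_j=F_{ij}+F_{ji}$, then $N_K^{\rm B}(\varepsilon)\ge m$.*

*Proof.* (i) Run a method with fewer than $m$ calls on the menu $\mathcal A$ of all $F_{ij}$. For each $\ell$, at most one $i$ satisfies $\langle\ell,F_i\rangle<\min_{F\in\mathcal A}\langle\ell,F\rangle$. Hence, for some $i$, all answers remain valid for the menu $\mathcal A\cup\{F_i\}$. The method fails on that menu.

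(ii) Accuracy on the menu $\{F_i\}\cup\{F_{ij}:j\ne i\}$ requires a submitted $\ell$ with $\langle\ell,F_i\rangle<\langle\ell,F_{ij}\rangle$ for all $j\neq i$. No $\ell$ does this for two values of $i$.

(iii) With fewer than $m$ loss functions, one $\ell$ attains the minimum in Definition 2 at both $F_i$ and $F_j$ for some $i\ne j$. Then
$$\mathcal R(F_{ij})+\mathcal R(F_{ji})\le\langle\ell,F_i+F_j\rangle+2\varepsilon\le\mathcal R(F_i)+\mathcal R(F_j)+4\varepsilon,$$
a contradiction. $\square$

### 2.3 Examples of risk measures

**Example 1.** The following risk measures are law invariant and coherent.

(i) The *ES/$\mathbb E$-mixtures* are $\lambda\mathrm{ES}_\alpha+(1-\lambda)\mathbb E$ with $\lambda\in[0,1]$ and $\alpha\in(0,1)$, where
$$\mathrm{ES}_\alpha(X)=\min_{y\in\mathbb R}\Big\{y+\frac{1}{1-\alpha}\mathbb E[(X-y)_+]\Big\}.$$

(ii) The *higher-moment risk measures* (Krokhmal (2007)) are
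$$\mathrm{HM}_{p,b}(X)=\min_{y\in\mathbb R}\big\{y+b\,\|(X-y)_+\|_p\big\},\qquad p,b\in(1,\infty).$$

(iii) The *Entropic Value-at-Risk* (Föllmer and Knispel (2011), Ahmadi-Javid (2012)) is
$$\mathrm{EVaR}_b(X)=\inf_{\tau>0}\tau\big(\log\mathbb E[e^{X/\tau}]+b\big),\qquad b\in(0,\infty).$$

(iv) For $\beta\in(0,1]$, let $k_\beta(x)=\max\{x,\beta x\}$. The *expectile* $e_\beta(X)$, at level $1/(1+\beta)$, is the solution $r$ of $\mathbb E[k_\beta(X-r)]=0$.

(v) Let $\mathcal W$ be the set of increasing convex functions $w:\mathbb R\to\mathbb R$ with $\inf w<0<w(0)$. We call
$$H_w(X)=\inf\Big\{r\in\mathbb R:\ \mathbb E\Big[w\Big(\frac{X-r}{\sigma}\Big)\Big]\le0\text{ for some }\sigma>0\Big\},\qquad w\in\mathcal W,$$
a *generalized Haezendonck–Goovaerts risk measure*. It lies between the mean and the essential supremum. It is coherent because the variables $Y$ with $\mathbb E[w(Y/\sigma)]\le0$ for some $\sigma$ form a monotone convex cone.

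The choice $w(z)=\Phi((z+1)_+)-(1-\alpha)$, with $\Phi$ a normalized Young function, gives the usual Haezendonck–Goovaerts risk measure (Goovaerts et al. (2004), Bellini and Rosazza Gianin (2008)). The choice $w=k_\beta+1$ gives $e_\beta$.

## 3 Characterizing ES, higher-moment risk measures and EVaR

Our first result concerns loss functions that are fixed in advance, as in a grid search over $x$ in (1).

**Theorem 1.** *For a law-invariant coherent risk measure $\mathcal R$ on $\mathcal L^\infty$, the following are equivalent:*

*(i) $\liminf_{\varepsilon\downarrow0}\varepsilon N_K^{\rm par}(\varepsilon)=0$ for every $K$;*

*(ii) $N^{\rm par}\lesssim\varepsilon^{-1/2}$;*

*(iii) $\mathcal R$ is an ES/$\mathbb E$-mixture, a higher-moment risk measure, or an EVaR.*

*In this case $N^{\rm par}\asymp N^{\rm seq}\asymp\varepsilon^{-1/2}$, unless $\mathcal R$ is the mean.*

*Proof.* The complete argument is in Appendix A.4. We outline (i)$\Rightarrow$(iii).

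Lemmas 1 and 2 show that (i) forces $\mathcal R$ to be weakly continuous and quasi-concave in mixtures. By Lemma 3, each distribution with a regular density then has a unique local loss function, which supports the level set of $\mathcal R$ through it. Lemma 4 shows that a two-dimensional family of local loss functions costs at least $c/\varepsilon$ calls.

Rescaling already moves the local loss function along a curve. Lemmas 5 and 6 deduce that, on the zero level set, every local loss function is either that of an expectile or a rescaling of one of at most two functions $w$. For a parallel method, translations cannot supply a further direction. This gives the equation $(a_1+a_2z)w''=a_3w'$, whose admissible solutions are exponentials, truncated powers and functions with one kink.

The first two types give EVaR, the higher-moment risk measures and ES. For the third type, Lemma 8 shows that $\mathcal R$ cannot agree on an open set with an expectile other than the mean. Only the ES/$\mathbb E$-mixtures remain. $\square$

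*Remark 1.* ES, the higher-moment risk measures and EVaR are worst-case expectations over Rényi divergence balls of order $\infty$, of orders in $(1,\infty)$, and of order $1$, respectively; see Pichler and Schlotter (2020). Theorem 1 thus characterizes this family, together with the ES/$\mathbb E$-mixtures, without reference to a divergence.

Requiring the smallest expected loss to approximate the value of $\mathcal R$ isolates ES.

**Corollary 1.** *A law-invariant coherent risk measure on $\mathcal L^\infty$ satisfies $N^{\rm B}\lesssim\varepsilon^{-1/2}$ if it is an ES/$\mathbb E$-mixture, and $N^{\rm B}\gtrsim\varepsilon^{-1}$ otherwise.*

The proof is also in Appendix A.4. The higher-moment risk measures and EVaR belong to the second case. Indeed, $\mathcal R(\mathbf 1_A)/\mathbb P(A)$ is unbounded for them and bounded for every ES/$\mathbb E$-mixture.

## 4 Sequential methods and Haezendonck–Goovaerts risk measures

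A sequential method can search over the level of risk, so that a single level set governs its cost. The class below the gap is then much larger, but the gap persists.

**Theorem 2.** *Let $\mathcal R$ be a law-invariant coherent risk measure on $\mathcal L^\infty$.*

*(i) If $\mathcal R$ is an expectile or the essential supremum, then $N^{\rm seq}\lesssim\log(1/\varepsilon)$.*

*(ii) If $\mathcal R=\min\{H_v,H_w\}$ for some $v,w\in\mathcal W$ and $\mathcal R$ is not an expectile, then $N^{\rm seq}\asymp\varepsilon^{-1/2}$.*

*(iii) In all other cases, $N^{\rm seq}\gtrsim\varepsilon^{-1}$.*

*In (ii), one can take $v=w$ if $\mathcal R$ is not bounded above by an expectile.*

Part (i) follows by bisection. The main content is (iii), together with the absence of a logarithmic factor in (ii). The proof is in Appendix A.3.

*Remark 2.* The class in (ii) is an implicit version of (1). Put $L(x,y)=x\,w(y/x)$ for $x>0$ and $L(x,y)=|x|\,v(y/|x|)$ for $x<0$. Then
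$$\min\{H_v,H_w\}(X)=\inf\{r:\ \mathbb E[L(x,X-r)]\le0\text{ for some }x\ne0\}.$$
This is the capital needed for some scalar action to have a nonpositive expected loss.

**Example 2.** The gap cannot be widened. For $\mathcal R=\frac12\mathrm{ES}_\alpha+\frac12\mathrm{ES}_{\alpha'}$ with distinct $\alpha,\alpha'\in(0,1)$, we have
$$N^{\rm seq}\asymp N^{\rm par}\asymp N^{\rm B}\asymp\varepsilon^{-1};$$
see Appendix A.4. The two non-Bayes examples of Embrechts et al. (2021) therefore lie on opposite sides of the gap in Theorems 1 and 2.

## 5 Concluding remarks

In terms of calls to an expected-loss solver, the advantage of coherent Bayes risk measures extends to the risk measures in Theorem 1 for parallel methods, and to those in Theorem 2 (i) and (ii) for sequential methods. Every other law-invariant coherent risk measure needs, up to a constant, at least the square of the number of calls needed for ES.

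These are worst-case statements about a black-box solver. Further structure, such as convexity of the loss in the decision, can make a particular problem cheaper. The lower bounds remain valid when menus may contain distributions with atoms, but our upper bounds of order $\varepsilon^{-1/2}$ use the bound on densities.

Two questions remain open. The first is whether there are further gaps, and in particular whether every finite complexity exponent is a multiple of $1/2$. The second is the corresponding classification of convex risk measures, for which the scaling argument is not available.

## A Lemmas and proofs of the main results

For a nondegenerate compact interval $I$, let $\mathcal M(I)$ be the set of distributions on $I$. Let $\mathcal D(I)$ be the subset of those whose density is bounded and bounded away from zero on $I$. It is weakly dense in $\mathcal M(I)$.

### A.1 Continuity and quasi-concavity

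Put $\omega(s)=\mathcal R(\mathbf 1_A)$, where $\mathbb P(A)=s$. For coherent risk measures, the continuity condition of Embrechts et al. (2021) reads
$$\omega(0+)=0. \tag{C}$$
Every $H_w$ satisfies (C). Indeed, given $r>0$, choose $\sigma$ with $w(-r/\sigma)<0$. Then $\mathbb E[w((\mathbf 1_A-r)/\sigma)]<0$ when $\mathbb P(A)$ is small.

**Lemma 1.** *If (C) fails and $\mathcal R\ne\operatorname{ess\,sup}$, then $N_K^{\rm seq}(\varepsilon)=\infty$ for some $K$ and all small $\varepsilon$. If $\mathcal R=\operatorname{ess\,sup}$, then $N^{\rm par}\gtrsim\varepsilon^{-1}$.*

*Proof.* Let $\omega_0=\omega(0+)>0$. For $X\ge0$, the inequality $X\ge x\mathbf 1_{\{X>x\}}$ gives $\mathcal R(X)\ge\omega_0\operatorname{ess\,sup}X$. Hence $\omega_0=1$ only for the essential supremum.

Suppose that $\omega_0<1$. Since $X\le\delta+\mathbf 1_{\{X>\delta\}}$ when $0\le X\le1$, some $F\in\mathcal D([0,1])$ has $\mathcal R(F)<1$. Choose $F'\in\mathcal D([0,1])$ with mean larger than $\mathcal R(F)$, and let $V$ be uniform on $[0,2/\omega_0]$. Call $(1-\eta)\tilde F+\eta V$ a *decoy* if $\tilde F\in\mathcal D([0,1])$ and $\eta\in(0,1)$. Every decoy has risk at least $2$. We measure closeness by the uniform distance between densities, and take $K$ so large that $\mathcal M_K$ contains $F$, $F'$ and all decoys close to $F$.

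Call $\ell$ *neutral* if it is a.e. constant on $[0,1]$ and $\langle\ell,V\rangle\ge\langle\ell,F\rangle$. In that case $\langle\ell,F'\rangle=\langle\ell,F\rangle\le\langle\ell,G\rangle$ for every decoy $G$. If $\ell$ is not neutral, there are decoys $G$ arbitrarily close to $F$ with $\langle\ell,G\rangle<\langle\ell,F\rangle$. To obtain one, subtract a small multiple of $\ell-\int_0^1\ell$ from the density of $F$ on $[0,1]$, and then take $\eta$ small.

Given a method, we build a menu starting from $\{F,F'\}$. We answer each neutral call by $F'$. At each new call that is not neutral, we add a decoy that beats $F$ and return a minimizer in the current menu. We take the decoy so close to $F$ that the answers to earlier non-neutral calls, which beat $F$ strictly, remain optimal. All answers are then valid for the final menu, and all have risk at least $\mathcal R(F')>\mathcal R(F)$. This proves the first statement.

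For the essential supremum, take $K=3$ and $\varepsilon\le1$. Let $t(\ell)$ be the largest $t\le3$ such that $\ell$ is a.e. constant on $[0,t]$. For $r\in[1/2,1]$, let $F$ and $V$ be uniform on $[0,r]$ and $[0,r+2\varepsilon]$, and define decoys with $\tilde F\in\mathcal D([0,r])$. They have risk $r+2\varepsilon$.

If $t(\ell)<r$, some decoy close to $F$ beats $F$. If $t(\ell)\ge r+2\varepsilon$, all decoys tie with $F$. An $\varepsilon$-accurate list must therefore contain, for every $r\in[1/2,1]$, a function with $t(\ell)\in[r,r+2\varepsilon)$. It has at least $1/(4\varepsilon)$ members. $\square$

Part (i) of the next lemma is a form of the representation of Kusuoka (2001).

**Lemma 2.** *Suppose that (C) holds.*

*(i) Every compactly supported $F$ has a spectrum, that is, an increasing right-continuous $q:(0,1)\to[0,\infty)$ with $\int_0^1q=1$ such that*
$$\mathcal R(F)=\int_0^1qF^{-1},\qquad\mathcal R(G)\ge\int_0^1qG^{-1}\ \text{ for all compactly supported }G.$$
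*In particular, $(1-s)q(s)\le\int_s^1q\le\omega(1-s)\le1$.*

*(ii) $\mathcal R$ is weakly continuous on each $\mathcal M(I)$, and $X<Y$ a.s. implies $\mathcal R(X)<\mathcal R(Y)$.*

*(iii) For every $K$ there is $c_0\in(0,1)$ such that, whenever the distribution of $X$ is in $\mathcal M_K$,*
$$\mathbb P(X\ge\mathcal R(X)+c_0)\ge c_0\quad\text{and}\quad\mathbb P(X\le\mathcal R(X)-c_0)\ge c_0.$$

*(iv) Unless $N_K^{\rm seq}(\varepsilon)=\infty$ for some $K$ and all small $\varepsilon$, we have, for all compactly supported $F,G$ and $\lambda\in[0,1]$,*
$$\mathcal R(\lambda F+(1-\lambda)G)\ge\min\{\mathcal R(F),\mathcal R(G)\}. \tag{Q}$$

*Proof.* (i) Let $X\sim F$. By the Hahn–Banach theorem, some linear functional $\mu\le\mathcal R$ satisfies $\mu(X)=\mathcal R(X)$. It is positive, $\mu(1)=1$, and $\mu(\mathbf 1_A)\le\omega(\mathbb P(A))$. By (C), $\mu(Y)=\mathbb E[ZY]$ for a density $Z$. Let $q$ be the quantile function of $Z$. Choosing $Y\sim G$ comonotonic with $Z$ gives the stated inequality. The Hardy–Littlewood inequality $\mathbb E[ZX]\le\int qF^{-1}$ gives equality at $F$. The last statement follows by taking $G$ Bernoulli.

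(ii) For $I$-valued $X,Y$ and $\delta>0$,
$$\mathcal R(X)-\mathcal R(Y)\le\mathcal R(X-Y)\le\delta+|I|\,\omega(\mathbb P(X-Y>\delta)).$$
Continuity follows by quantile coupling. Strict monotonicity follows from $\mathcal R(Y)-\mathcal R(X)\ge\mathbb E[Z(Y-X)]$.

(iii) By (ii), $0<F(\mathcal R(F))<1$ for $F\in\mathcal M_K$. The set $\mathcal M_K$ is weakly compact and its members are $K$-Lipschitz. Hence $F\mapsto F(\mathcal R(F))$ is continuous and stays away from $0$ and $1$. The Lipschitz bound now gives the claim.

(iv) If (Q) fails, then by (ii) it fails for some $F,G$ in some $\mathcal M_K$. On the menu $\{F,G,\lambda F+(1-\lambda)G\}$, a solver never needs to return the mixture. $\square$

Property (Q) says that randomizing between decisions does not reduce risk; see Delage et al. (2019).

### A.2 Local loss functions

In this subsection we assume (C) and (Q). For $F\in\mathcal D(I)$ with spectrum $q$, define the *local loss function* $u_F$ on $I$ by
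$$u_F'=q\circ F,\qquad\langle u_F,F\rangle=0.$$
If the density of $F$ is at least $\kappa$ on $I$, then $\int_Iq(F(x))\,\mathrm dx\le1/\kappa$. Thus $u_F$ is continuous on $I$, convex, increasing and nonconstant, with $|u_F|\le1/\kappa$. It has a unique zero, which is interior to $I$ and at which it changes sign.

**Lemma 3.** *Let $F\in\mathcal D(I)$ have density $f\ge\kappa$ on $I$.*

*(i) If $G$ has a density $g$ with $|g-f|\le hf$, where $h\le1/2$, then*
$$\mathcal R(G)\ge\mathcal R(F)+\langle u_F,G\rangle-2h^2/\kappa.$$

*(ii) If $G\in\mathcal M(I)$ and $\langle u_F,G\rangle\le0$, then $\mathcal R(G)\le\mathcal R(F)$. Every continuous $u$ on $I$ with this property and with $\langle u,F\rangle=0$ is a positive multiple of $u_F$. In particular, $q$ and $u_F$ are unique.*

*(iii) If $F_n\in\mathcal D(I_n)$ converge weakly to $F$ and the $I_n$ are uniformly bounded, then $u_{F_n}\to u_F$ uniformly on compact subsets of the interior of $I$.*

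*Proof.* (i) Let $\Psi(s)=\int_0^sq$ and $d(s)=\min\{s,1-s\}$. Lemma 2 (i) and integration by parts give
$$\mathcal R(G)-\mathcal R(F)\ge\int_I\big(\Psi(F)-\Psi(G)\big)\,\mathrm dx,\qquad\langle u_F,G\rangle=\int_Iq(F)(F-G)\,\mathrm dx.$$
We have $|G-F|\le h\,d(F)$. Substituting $s=F(x)$, the second integral exceeds the first by at most
$$\frac h\kappa\int_0^1d(s)\big(q(s+hd(s))-q(s-hd(s))\big)\,\mathrm ds\le\frac h\kappa\int_{(0,1)}\int_{\{s:\,|s-y|\le hd(s)\}}d(s)\,\mathrm ds\,\mathrm dq(y).$$
If $|s-y|\le hd(s)$, then $d(s)\le2d(y)$. The inner domain therefore has length at most $4h(1-y)$, and the integrand is at most $1/2$. Since $\int_{(0,1)}(1-y)\,\mathrm dq(y)\le1$, the claim follows.

(ii) Suppose that $\langle u_F,G\rangle\le0$ and $\mathcal R(G)>\mathcal R(F)$. After mixing in a small mass at $\min I$ and approximating, we may assume that $G\in\mathcal D(I)$ and $\langle u_F,G\rangle<0$. By (i), $G'=F-t(G-F)$ is a distribution with $\mathcal R(G')>\mathcal R(F)$ for small $t>0$. Since $F$ is a mixture of $G$ and $G'$, this contradicts (Q).

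Now let $u$ be as stated, and let $\eta$ be bounded with $\langle\eta,F\rangle=0$ and $\langle u_F\eta,F\rangle>0$. By (i), the distribution with density $(1+t\eta)f$ has risk above $\mathcal R(F)$ for small $t>0$. Hence $\langle u\eta,F\rangle>0$. These two linear functionals of $\eta$ are therefore positively proportional, and so are $u$ and $u_F$. The normalization $\int q=1$ gives uniqueness.

(iii) By Lemma 2 (i), the spectra $q_n$ are monotone, locally uniformly bounded and uniformly integrable. Every subsequence has a further subsequence converging in $L^1$, and its limit is a spectrum of $F$ by Lemma 2 (ii). Hence $q_n\to q$ at all continuity points of $q$. We have
$$u_F(x)=\int_{-\infty}^xq(F)F\,\mathrm dy-\int_x^\infty q(F)(1-F)\,\mathrm dy,$$
where the integrands are zero outside $I$. In the same formula for $F_n$, the integrands are bounded by $F_n(y)/(1-F_n(x))$ and $\omega(1-F_n(y))$. They converge a.e. on $I$, and tend to zero outside $I$. Dominated convergence gives $u_{F_n}(x)\to u_F(x)$ at interior points. Convexity makes the convergence locally uniform. $\square$

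A spectrum is unchanged by increasing affine transformations. Hence, for $X\sim F$ and $\sigma>0$,
$$\text{the law of }(X-\mu)/\sigma\text{ has local loss function }x\mapsto u_F(\sigma x+\mu)/\sigma. \tag{3}$$

**Lemma 4.** *Let $J$ be a compact interval. Let $\mathcal F$ be a set of distributions $F\in\mathcal D(I_F)$ with $J\subset I_F\subset[-K,K]$ and with densities in $[1/K,K]$ on $I_F$. Let $\eta_0,\dots,\eta_k$ be bounded Borel functions vanishing outside $J$, and put $A_l(F)=\int u_F\eta_l\,\mathrm dx$.*

*(i) Suppose that $\inf_{\mathcal F}A_0>0$ and that the image of $\mathcal F$ under $\pi=(A_1/A_0,\dots,A_k/A_0)$ has nonempty interior in $\mathbb R^k$. If $\mathcal R$ is constant on $\mathcal F$, then $N^{\rm seq}\gtrsim\varepsilon^{-k/2}$. If all $\eta_l$ have integral zero, then $N^{\rm par}\gtrsim\varepsilon^{-k/2}$.*

*(ii) If $\eta_1,\dots,\eta_k$ have integral zero and the image of $\mathcal F$ under $(A_1,\dots,A_k)$ has nonempty interior, then $N^{\rm B}\gtrsim\varepsilon^{-k/2}$.*

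*Proof.* (i) For small $\delta$, choose $F_1,\dots,F_m\in\mathcal F$, with $m\ge c\delta^{-k}$, whose images under $\pi$ are $\delta$-separated in the maximum norm. For $i<j$, pick a coordinate $l$ in which the images differ by at least $\delta$, and let $\theta$ be the midpoint of the two values. Put $\eta_{ij}=\pm(\eta_l-\theta\eta_0)$ and $\eta_{ji}=-\eta_{ij}$. With the appropriate sign,
$$\int u_{F_i}\eta_{ij}\,\mathrm dx\ge c\delta\qquad\text{for all }i\ne j.$$
The $\eta_{ij}$ are uniformly bounded, because $|u_F|\le K$ on $\mathcal F$.

Let $f_i$ be the density of $F_i$, and let $F_{ij}$ have density
$$\frac{f_i+t\eta_{ij}}{1+t\int\eta_{ij}}.$$
For small $t>0$, this differs from $f_i$ by at most $Ctf_i$, so $F_{ij}\in\mathcal M_{2K}$. Lemma 3 (i) yields
$$\mathcal R(F_{ij})\ge\mathcal R(F_i)+ct\delta-Ct^2.$$
Take $t$ to be a small multiple of $\delta$, and $\delta$ a large multiple of $\sqrt\varepsilon$. The increase in risk then exceeds $\varepsilon$. Moreover, $(F_i+F_j)/2$ is the mixture of $F_{ij}$ and $F_{ji}$ with weights $(1\pm t\int\eta_{ij})/2$. Apply Proposition 1 (i) or (ii).

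(ii) Separate the images under $(A_1,\dots,A_k)$ instead, and take $\eta_{ij}=-\eta_{ji}=\pm\eta_l$ with $\int(u_{F_i}-u_{F_j})\eta_{ij}\,\mathrm dx\ge\delta$. The same construction gives
$$\mathcal R(F_{ij})+\mathcal R(F_{ji})\ge\mathcal R(F_i)+\mathcal R(F_j)+t\delta-Ct^2.$$
Apply Proposition 1 (iii). $\square$

### A.3 Proof of Theorem 2

Until the end of Lemma 6 we assume that
$$\mathcal R\ne\operatorname{ess\,sup}\quad\text{and}\quad N^{\rm seq}\gtrsim\varepsilon^{-1}\text{ does not hold.} \tag{4}$$
By Lemmas 1 and 2, (C) and (Q) hold. From now on, $I=[-1,1]$ and
$$\mathcal Z=\{F\in\mathcal D(I):\mathcal R(F)=0\}.$$
A *path* is a weakly continuous map from a compact interval to $\mathcal D(I)$ along which the densities are uniformly bounded and uniformly bounded away from zero.

We first construct a retraction onto $\mathcal Z$. For $\theta\in(-1,1)$, the map $T_\theta(x)=(x+\theta)/(1+\theta x)$ is an increasing diffeomorphism of $I$. If $X$ has a continuous distribution $F\in\mathcal M(I)$, then by Lemma 2 (ii), $\theta\mapsto\mathcal R(T_\theta(X))$ increases strictly and continuously from $-1$ to $1$. Its zero $\theta(F)$ therefore depends continuously on $F$. Let $\Pi(F)$ be the law of $T_{\theta(F)}(X)$. The map $\Pi$ is continuous, fixes distributions of risk zero, and sends paths to paths in $\mathcal Z$. If $\mathcal R(F)\le0$, then $\theta(F)\ge0$, so $\Pi(F)$ stochastically dominates $F$.

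For $F\in\mathcal Z$, we have $\int xu_F'(x)\,\mathrm dF(x)=\mathcal R(F)=0$. Integrating the inequality $u_F(0)\ge u_F(x)-xu_F'(x)$ gives $u_F(0)\ge0$. Equality holds exactly when $u_F$ is a positive multiple of some $k_\beta$ with $\beta\in(0,1]$.

Write $-\sigma_F$ for the zero of $u_F$. Then $\sigma_F\in[0,1)$, and $\sigma_F$ is continuous in $F$ by Lemma 3 (iii). Let $\mathcal Z_0$ and $\mathcal Z_+$ be the subsets of $\mathcal Z$ on which $\sigma_F=0$ and $\sigma_F>0$. For $F\in\mathcal Z_+$, put
$$w_F(z)=u_F(\sigma_Fz)/u_F(0),\qquad|z|\le1/\sigma_F.$$
Thus $w_F(-1)=0$ and $w_F(0)=1$. A *component* is an equivalence class of $\mathcal Z_+$ under connection by paths in $\mathcal Z_+$.

**Lemma 5.** *Assume (4). For every component $\mathcal C$, we have $\inf_{F\in\mathcal C}\sigma_F=0$, and the functions $w_F$, $F\in\mathcal C$, are restrictions of one function $w_{\mathcal C}\in\mathcal W$. Moreover, $\mathcal R\le H_{w_{\mathcal C}}$, with equality on $\mathcal C$. If a component exists, then $N^{\rm seq}\gtrsim\varepsilon^{-1/2}$.*

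*Proof.* 1. Let $(F_s)_{s\in[0,1]}$ be a path in $\mathcal Z_+$, and write $X_s\sim F_s$, $\sigma_s=\sigma_{F_s}$ and $w_s=w_{F_s}$. We claim that $w_0(y)=w_1(y)$ whenever $|y|\max_s\sigma_s<1$.

Otherwise, after reversing the path if necessary, $w_0(y)<a<w_1(y)$ for some $a$. For $\lambda\in[1-\delta,1+\delta]$, let $G_{s,\lambda}$ be the law of $X_s/(\lambda\sigma_s)$. These distributions have risk zero. For small $\delta$, they form a family as in Lemma 4, with $J$ containing $0$, $-1$ and $y$ in its interior. By (3), their local loss functions are multiples of $w_s(\lambda\,\cdot)$, with factors bounded away from zero.

Consider the continuous map
$$(s,\lambda)\mapsto\big(w_s(-\lambda),\,w_s(\lambda y)\big).$$
Its first coordinate is positive at $\lambda=1-\delta$ and negative at $\lambda=1+\delta$. For small $\delta$, its second coordinate is below $a$ at $s=0$ and above $a$ at $s=1$. Let $\eta_0,\eta_1,\eta_2$ be uniform densities on short intervals around $0,-1,y$. Then $\pi(G_{s,\lambda})$ is continuous and uniformly close to this map, so it satisfies the same strict inequalities.

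The Poincaré–Miranda theorem (see Kulpa (1997)) states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if each coordinate has opposite signs on its own pair of opposite sides. Hence the image of $\pi$ contains a neighbourhood of $(0,a)$. Lemma 4 gives $N^{\rm seq}\gtrsim\varepsilon^{-1}$, contradicting (4).

For a single $F\in\mathcal Z_+$, the same construction with only $\lambda$, $\eta_0$ and $\eta_1$ gives an image containing an interval. This proves the last statement of the lemma.

2. Let $(F_s)$ be a path in $\mathcal C$, let $\lambda_0\in(0,1)$, and let $U$ be uniform on $I$. For $\lambda\in[\lambda_0,1]$ and $\eta\in[0,1]$, define
$$G_{s,\lambda,\eta}=\Pi\big((1-\eta)\operatorname{law}(\lambda X_s)+\eta U\big).$$
This family is weakly continuous and lies in $\mathcal Z$ for $\eta>0$. At $\eta=0$ it equals the law of $\lambda X_s$, whose local loss function vanishes at $-\lambda\sigma_s$. By Lemma 3 (iii) and compactness, $\sigma_{G_{s,\lambda,\eta}}\to\lambda\sigma_s$ uniformly in $(s,\lambda)$ as $\eta\downarrow0$.

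For small $\eta_*>0$, the parameter route
$$(0,1,0)\to(0,1,\eta_*)\to(0,\lambda_0,\eta_*)\to(1,\lambda_0,\eta_*)\to(1,1,\eta_*)\to(1,1,0)$$
therefore defines a path in $\mathcal C$ from $F_0$ to $F_1$. Taking $\lambda_0$ and then $\eta_*$ small shows that $\inf_{\mathcal C}\sigma_F=0$. It also shows that $F_0$ and $F_1$ can be joined by a path on which $\sigma_F$ exceeds $\max\{\sigma_0,\sigma_1\}$ by arbitrarily little.

By Step 1, $w_{F_0}$ and $w_{F_1}$ agree on their common domain. The domains exhaust $\mathbb R$, which defines $w_{\mathcal C}\in\mathcal W$.

3. Suppose that $\mathbb E[w_{\mathcal C}((X-r)/\sigma)]\le0$. Choose $F\in\mathcal C$ such that $Y=\sigma_F(X-r)/\sigma$ takes values in $I$. Then $\mathbb E[u_F(Y)]\le0$, so $\mathcal R(Y)\le0$ by Lemma 3 (ii), and $\mathcal R(X)\le r$. Thus $\mathcal R\le H_{w_{\mathcal C}}$. For $X\sim F\in\mathcal C$, we have $\mathbb E[w_{\mathcal C}(X/\sigma_F)]=0$, which gives equality. $\square$

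To count the components we need some notation. Let $v\in\mathcal W$ have asymptotic slopes $\beta>0$ at $-\infty$ and $1$ at $+\infty$. Then $v-k_\beta$ increases on $(-\infty,0]$ and decreases on $[0,\infty)$. In particular $v\le k_\beta+v(0)$, which implies $H_v\le e_\beta$. Let $a_\pm\in[-\infty,\infty)$ be the limits of $v-k_\beta$ at $\pm\infty$, and put
$$\Lambda_v(\xi)=(1-\xi)a_-+\xi a_+,\qquad\Xi_v=\{\xi\in(0,1):\Lambda_v(\xi)<0\}.$$
If $Y$ has a continuous distribution and $\mathbb E[k_\beta(Y)]=0$, monotone convergence gives
$$\mathbb E[v(Y/\sigma)]=\mathbb E[(v-k_\beta)(Y/\sigma)]\ \downarrow\ \Lambda_v(\mathbb P(Y>0))\qquad\text{as }\sigma\downarrow0. \tag{5}$$

**Lemma 6.** *Assume (4).*

*(i) If $\mathcal Z_0$ is empty, there is exactly one component $\mathcal C$, and $\mathcal R=H_{w_{\mathcal C}}$.*

*(ii) Otherwise, there is $\beta\in(0,1]$ such that each $w_{\mathcal C}$ has a positive multiple $v_{\mathcal C}$ with asymptotic slopes $\beta$ and $1$. The sets $\Xi_{v_{\mathcal C}}$ are nonempty and pairwise disjoint, and there are at most two components. The risk measure $\mathcal R$ is the minimum of $e_\beta$ and the $H_{v_{\mathcal C}}$.*

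*Proof.* 1. Applying $\Pi$ to a line segment joins any two points of $\mathcal Z$ by a path in $\mathcal Z$. Hence there is exactly one component if $\mathcal Z_0$ is empty. In Steps 2–4 we suppose that $\mathcal Z_0$ is not empty.

2. Take an element of $\mathcal Z_0$, with local loss function proportional to $k=k_\beta$. By Lemma 3 (ii) and positive homogeneity, $\mathbb E[k(Y)]\le0$ implies $\mathcal R(Y)\le0$ for all $Y\in\mathcal L^\infty$. Thus $\mathcal R\le e_\beta$, and $\langle k,F\rangle\ge0$ on $\mathcal Z$. Applying this to two elements of $\mathcal Z_0$ in both orders shows that they have the same $\beta$. The uniqueness in Lemma 3 (ii) then gives
$$\mathcal Z_+=\{F\in\mathcal Z:\langle k,F\rangle>0\}. \tag{6}$$

3. Follow a path from a component $\mathcal C$ until it first meets $\mathcal Z_0$. This gives $F_n\in\mathcal C$ such that $\sigma_{F_n}\to0$ and $u_{F_n}$ converges to a positive multiple of $k$. With $w=w_{\mathcal C}$ and $z_n=1/(2\sigma_{F_n})$, we obtain
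$$\frac{w(0)-w(-z_n)}{w(z_n)-w(0)}\to\beta.$$
The left side tends to $w'(-\infty)/w'(+\infty)$. Hence $w'(+\infty)<\infty$, and $v=v_{\mathcal C}=w/w'(+\infty)$ has the stated slopes.

If $a_-\ge0$ and $a_+\ge0$, then $v\ge k$. For $X\sim F\in\mathcal C$, this gives $0=\mathbb E[v(X/\sigma_F)]\ge\langle k,F\rangle/\sigma_F$, contrary to (6). So $a_-<0$ or $a_+<0$. Consequently $\Xi_v$ contains all $\xi$ near $0$ or all $\xi$ near $1$.

4. Suppose that $\xi\in\Xi_{v_{\mathcal C}}\cap\Xi_{v_{\mathcal C'}}$. Choose $G\in\mathcal D(I)$ with $G(0)=1-\xi$ and $\langle k,G\rangle=0$. This is possible because the conditional means on $(-1,0)$ and $(0,1)$ can be chosen freely in those intervals. By (5) and Lemma 5, there are $F\in\mathcal C$ and $F'\in\mathcal C'$ with $\langle u_F,G\rangle<0$ and $\langle u_{F'},G\rangle<0$. Transforming $G$ by $T_\theta$ with a small $\theta>0$ preserves these inequalities and makes $\langle k,G\rangle>0$.

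On the segment from $F$ to $G$, we have $\langle k,\cdot\rangle>0$, and $\mathcal R\le0$ by Lemma 3 (ii). Applying $\Pi$ cannot decrease $\langle k,\cdot\rangle$ there. By (6), the image of the segment is a path in $\mathcal Z_+$, so $\Pi(G)\in\mathcal C$. In the same way $\Pi(G)\in\mathcal C'$, and hence $\mathcal C=\mathcal C'$. Together with Step 3, this leaves at most two components.

5. In either case, let $\tilde{\mathcal R}$ be the claimed expression for $\mathcal R$. By Lemma 5 and Step 2, $\tilde{\mathcal R}\ge\mathcal R$, with equality on $\mathcal Z$. Both functionals are weakly continuous on $\mathcal M(I)$. Every continuous $F\in\mathcal M(I)$ with $\mathcal R(F)=0$ is the limit of $\Pi((1-\eta)F+\eta U)\in\mathcal Z$ as $\eta\downarrow0$, so $\tilde{\mathcal R}(F)=0$. Translation and scaling extend the equality to all compactly supported continuous distributions. Weak continuity extends it to $\mathcal L^\infty$. $\square$

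We now drop assumption (4) and turn to the upper bound.

**Lemma 7.** *Let $w\in\mathcal W$ and $K\ge1$. There is $C$ such that, for all large $n$, some $\sigma_1,\dots,\sigma_n>0$ satisfy*
$$\min_i\mathbb E\Big[w\Big(\frac{X-H_w(X)-Cn^{-2}}{\sigma_i}\Big)\Big]\le0$$
*for every $X$ with distribution in $\mathcal M_K$.*

*Proof.* Rescaling the argument of $w$, we may assume that $w(-1)=0$. Let $c_0$ be given by Lemma 2 (iii) for $H_w$, and put $Y=X-H_w(X)-n^{-2}$ and $B=2K+1$. Then $|Y|\le B$. For large $n$, the events $\{Y\ge c_0/2\}$ and $\{Y\le-c_0/2\}$ both have probability at least $c_0$.

The convex function $\psi(\sigma)=\sigma\mathbb E[w(Y/\sigma)]$ is nonpositive somewhere, and positive for $\sigma>B$. Let $\nu$ be the measure $w''$. Writing $w$ as an integral of hinge functions gives
$$\psi'(\sigma)=w(0)-\int_{y>0}y\,\mathbb P(Y>\sigma y)\,\nu(\mathrm dy)-\int_{y<0}|y|\,\mathbb P(Y<\sigma y)\,\nu(\mathrm dy).$$
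Only $|y|\le B/\sigma$ contributes. By the density bound, $\psi'$ is locally Lipschitz, and almost everywhere
$$\psi''(\sigma)\le K\int_{|y|\le B/\sigma}y^2\,\nu(\mathrm dy)\le\frac{KB}{\sigma}\int_{|y|\le B/\sigma}|y|\,\nu(\mathrm dy).$$

If $\int|y|\,\mathrm d\nu<\infty$, put $s_0=0$. In this case $\psi'$ is bounded, and $\psi$ extends continuously to $0$. If $\int|y|\,\mathrm d\nu=\infty$, then
$$\psi'(\sigma)\le w(0)-c_0\int_{|y|<c_0/(2\sigma)}|y|\,\nu(\mathrm dy)<0$$
on some interval $(0,s_0]$ that does not depend on $X$ or $n$.

In both cases $\psi$ attains a nonpositive minimum at some $\sigma^*\in[s_0,B]$, with $\psi'(\sigma^*)=0$ unless $\sigma^*=0$. On $(s_0,B]$ we have $|\psi'|\le C$ and $\psi''(\sigma)\le C/\sigma$, uniformly in $X$ and $n$.

Take $\sigma_i=B(i/n)^2$, and let $i\ge1$ be the least index with $\sigma_i\ge\sigma^*$. If $i=1$, then $\psi(\sigma_1)\le CBn^{-2}$. If $i\ge2$, then
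$$\psi(\sigma_i)\le C(\sigma_i-\sigma_{i-1})^2/\sigma_{i-1}\le9CBn^{-2}.$$
Finally, the slope of $w$ on $[0,\infty)$ is at least $w(0)$. For $0<\delta\le c_0/2$, it follows that
$$\sigma_i\mathbb E[w((Y-\delta)/\sigma_i)]\le\psi(\sigma_i)-\delta c_0w(0).$$
A suitable $\delta$ of order $n^{-2}$ makes the right side nonpositive. $\square$

*Proof of Theorem 2.* (i) For $\mathcal R=e_\beta$, a call with $\ell=k_\beta(\cdot-r)$ returns a distribution of risk at most $r$ whenever the menu contains one. For the essential supremum, the same holds with $\ell(x)=(x-r)_+$. Bisection over $r\in[-K,K]$ gives the bound.

(iii) If (4) holds, Lemma 6 and the inequality $H_{v_{\mathcal C}}\le e_\beta$ show that $\mathcal R$ is an expectile or a minimum of at most two $H_w$. This proves (iii).

(ii) Let $\varepsilon\le1$. Lemma 7, applied to $v$ and $w$, gives $n=O(\varepsilon^{-1/2})$ increasing continuous functions $g_i$ such that $\rho_i(X)=\min\{r:\mathbb E[g_i(X-r)]\le0\}$ satisfies
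$$\mathcal R\le\min_i\rho_i\le\mathcal R+\varepsilon/2\quad\text{on }\mathcal M_K.$$
The call $(i,r)$ submits $g_i(\cdot-r)$, and it *succeeds* if the answer $G$ has $\rho_i(G)\le r$. This happens exactly when $\min_{\mathcal A}\rho_i\le r$. Put $r^*=\min_i\min_{\mathcal A}\rho_i\in[-K,K+1]$.

A *sweep* with step $\delta$ starts at a level $r\ge r^*$. For $i=1,\dots,n$ in turn, it replaces $r$ by $r-\delta$ for as long as the call $(i,r-\delta)$ succeeds. It makes $n$ failed calls and at most $(r-r^*)/\delta$ successful ones, where $r$ is the starting level. It ends at a level in $[r^*,r^*+\delta)$.

Run one sweep from $K+2$ with step $\sqrt\varepsilon$, and continue with a second sweep with step $\varepsilon/2$. This takes $O(\varepsilon^{-1/2})$ calls, at least one of which succeeds. The last successful call returns $G$ with
$$\mathcal R(G)<r^*+\varepsilon/2\le\min_{\mathcal A}\mathcal R+\varepsilon.$$

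This upper bound and (C) show that (4) holds. Since $\mathcal R$ is not an expectile, Lemma 6 provides a component, and Lemma 5 gives the matching lower bound. If no expectile dominates $\mathcal R$, then Lemma 6 (i) applies, which proves the last statement. $\square$

### A.4 Proofs of Theorem 1, Corollary 1 and Example 2

**Lemma 8.** *Let $\beta\in(0,1)$, and let $O\subset(0,1)$ be a nonempty open interval. Suppose that $\mathcal R(X)=e_\beta(X)$ whenever $X$ has a continuous distribution and $\mathbb P(X>e_\beta(X))\in O$. Then $N^{\rm par}\gtrsim\varepsilon^{-1}$.*

*Proof.* Write $k=k_\beta$. Choose $F\in\mathcal D(I)$, with density $f$, such that $\langle k,F\rangle=0$ and $1-F(0)\in O$. Let $h_0,h_1$ be smooth functions supported in $(-1/2,1/2)$, where $h_1=1$ on $[0,1/4]$, and $h_0$ is supported in $(1/4,1/2)$ with integral $1$. There is a constant $a$ such that, for $r\in[0,1/4]$,
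$$\int k'(x-r)h_0(x)\,\mathrm dx=1,\qquad\int k'(x-r)h_1(x)\,\mathrm dx=a-(1-\beta)r.$$
For distinct $r,r'\in[0,r_0]$, where $r_0\le1/4$, put
$$\eta_{rr'}=-\operatorname{sgn}(r'-r)\Big(h_1'-\Big(a-(1-\beta)\frac{r+r'}2\Big)h_0'\Big).$$
These functions are uniformly bounded, have integral zero, and satisfy $\eta_{r'r}=-\eta_{rr'}$. Integration by parts gives $\int k(x-r)\eta_{rr'}(x)\,\mathrm dx=(1-\beta)|r-r'|/2$.

Let $F_r$ and $F_{rr'}$ have densities $f(\cdot-r)$ and $f(\cdot-r)+t\eta_{rr'}$. Fix $t>0$ and $r_0>0$ so small that these are distributions to which the hypothesis applies. This is possible because they tend to $F$ uniformly as $t,r_0\downarrow0$. Then $\mathcal R(F_r)=r$. Since $k$ is increasing and $1$-Lipschitz,
$$\mathcal R(F_{rr'})=e_\beta(F_{rr'})\ge r+t(1-\beta)|r-r'|/2.$$
Apply Proposition 1 (ii) to a grid in $[0,r_0]$ whose spacing is a large multiple of $\varepsilon$. $\square$

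*Proof of Theorem 1.* The implication (ii)$\Rightarrow$(i) is immediate.

(i)$\Rightarrow$(iii). By (2) and Lemma 1, assumption (4) holds.

1. Let $\mathcal C$ be a component, $X\sim F\in\mathcal C$ and $\varphi=u_F'$. Suppose that $\varphi$, $\varphi'$ and $x\varphi'$ are linearly independent as generalized functions on $(-1,1)$. Choose test functions $h_0,h_1,h_2\in C_c^\infty((-1,1))$ dual to them, and put $\eta_l=-h_l'$.

Consider the laws of $(X-\mu)/\sigma$ for $(\mu,\sigma)$ near $(0,1)$. By (3), the quantities in Lemma 4 are
$$A_l(\mu,\sigma)=\int h_l(x)\varphi(\sigma x+\mu)\,\mathrm dx.$$
They are smooth in $(\mu,\sigma)$. At $(0,1)$, we have $A_0=1$ and $A_1=A_2=0$, and the Jacobian of $(A_1/A_0,A_2/A_0)$ is the identity. The image has nonempty interior, so Lemma 4 contradicts (i).

2. Hence, for $w=w_{\mathcal C}$, the generalized functions $w'$, $w''$ and $zw''$ are linearly dependent on arbitrarily large intervals centred at $0$. The corresponding spaces of linear relations are nested nonzero subspaces of $\mathbb R^3$, so they share a nonzero element. Since $w'\ne0$, we obtain
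$$(a_1+a_2z)w''=a_3w'\quad\text{on }\mathbb R,\qquad(a_1,a_2)\ne(0,0). \tag{7}$$

If $a_2=0$, then $w'$ is a multiple of $e^{\gamma z}$. Otherwise, $w'$ is a multiple of $|z-t|^\gamma$ on each side of $t=-a_1/a_2$, where $\gamma=a_3/a_2$. Since $w'$ is nonnegative, increasing and not zero, we have $\gamma\ge0$. In the second case with $\gamma>0$, monotonicity also forces $w'=0$ to the left of $t$. Up to a positive factor, $w$ therefore has one of the following forms:

- (a) $e^{\gamma z}-d$, with $\gamma>0$;
- (b) $(z-t)_+^p-d$, with $p\ge1$;
- (c) $k_\beta(z-t)-d$, with $\beta\in(0,1]$.

3. In cases (a) and (b), $w'(-\infty)=0$. By Lemma 6, $\mathcal Z_0$ is empty and $\mathcal R=H_w$.

In case (a), $w\in\mathcal W$ means $d\in(0,1)$. With $\tau=\sigma/\gamma$, the condition $\mathbb E[w((X-r)/\sigma)]\le0$ reads $r\ge\tau(\log\mathbb E[e^{X/\tau}]-\log d)$. Thus $\mathcal R=\mathrm{EVaR}_{-\log d}$.

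In case (b), $w\in\mathcal W$ means $t<0$ and $0<d<|t|^p$. With $y=r+\sigma t<r$, the condition reads
$$r\ge y+b\,\|(X-y)_+\|_p,\qquad b=|t|\,d^{-1/p}>1.$$
Thus $\mathcal R=\mathrm{HM}_{p,b}$ if $p>1$, and $\mathcal R=\mathrm{ES}_{1-1/b}$ if $p=1$.

4. It remains to treat the case in which every component, if any, has type (c). By Lemma 6 and $H_v\le e_\beta$, the risk measure $\mathcal R$ is the minimum of $e_\beta$ and at most two $H_v$, where $v=k_\beta(\cdot-t)-d$ with a common $\beta$. If $\beta=1$, then $\mathcal R$ is the mean.

Let $\beta<1$. For each such $v$,
$$\Lambda_v(\xi)=-t\big(\xi+\beta(1-\xi)\big)-d,\qquad\max\{\Lambda_v(0),\Lambda_v(1)\}=v(0)>0. \tag{8}$$
Let $Q$ be the interval of $\xi\in(0,1)$ at which every $\Lambda_v$ is nonnegative. By (5) and strict monotonicity of $v$, we have $\mathcal R(X)=e_\beta(X)$ whenever $X$ has a continuous distribution and $\mathbb P(X>e_\beta(X))\in Q$. By Lemma 8, $Q$ has empty interior. In view of (8), there must be two components.

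Their sets $\Xi_v$ are disjoint nonempty open intervals whose union is dense in $(0,1)$. They are therefore $(0,\xi_*)$ and $(\xi_*,1)$ for some $\xi_*$. Both functions $\Lambda_v$ vanish at $\xi_*$, and their slopes have opposite signs. Hence the two values of $t$ have opposite signs, and in both cases $d=-tM$, where $M=\xi_*+\beta(1-\xi_*)$.

With $y=r+\sigma t$, we have
$$\sigma v((X-r)/\sigma)=k_\beta(X-y)+M(y-r).$$
The two components together cover all $y\ne r$. Consequently,
$$\mathcal R(X)=\inf_{y\in\mathbb R}\Big\{y+\frac1M\mathbb E[k_\beta(X-y)]\Big\}=\frac\beta M\mathbb E[X]+\Big(1-\frac\beta M\Big)\mathrm{ES}_{1-\xi_*}(X).$$

(iii)$\Rightarrow$(ii). Each risk measure in (iii) has the form $\mathcal R(F)=\inf_yh_F(y)$, where $h_F(y)$ is an increasing function of one expectation $\langle\ell_y,F\rangle$. We check below that, uniformly over $F\in\mathcal M_K$, a minimizer lies in a fixed compact interval, and $h_F'$ is Lipschitz on a neighbourhood of fixed radius around it.

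A grid of $O(\varepsilon^{-1/2})$ points then satisfies $\min_ih_F(y_i)\le\mathcal R(F)+\varepsilon$ on $\mathcal M_K$. If $F^*$ is optimal in the menu and $G_i$ is the answer to $\ell_{y_i}$, then $\mathcal R(G_i)\le h_{G_i}(y_i)\le h_{F^*}(y_i)$. This proves (ii).

For an ES/$\mathbb E$-mixture, take
$$\ell_y(x)=(1-\lambda)x+\lambda\Big(y+\frac{(x-y)_+}{1-\alpha}\Big),\qquad h_F(y)=\langle\ell_y,F\rangle.$$
A minimizer lies in $[-K,K]$, and $0\le h_F''\le K/(1-\alpha)$.

By the computations in Step 3, every member of the other two families is of the form $H_w$. Lemma 2 (iii) therefore provides a constant $c_0$.

For $\mathrm{HM}_{p,b}$, take $h_F(y)=y+b\,m(y)^{1/p}$ with $m(y)=\mathbb E[(X-y)_+^p]$. Since $h_F(y)\ge\max\{y,\,y+b(-K-y)\}$, a minimizer $y^*$ satisfies
$$-K(b+1)/(b-1)\le y^*\le\mathcal R(F)\le K.$$
For $|y-y^*|\le c_0/2$, we have $m(y)\ge c_0(c_0/2)^p$. On this range $m'$ is uniformly bounded, and $0\le m''(y)\le pK(K-y)_+^{p-1}$. Hence $h_F''$ is uniformly bounded there.

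For $\mathrm{EVaR}_b$, take $h_F(\tau)=\tau(\log\mathbb E[e^{X/\tau}]+b)$. The bounds
$$h_F(\tau)\ge\mathcal R(F)+c_0+\tau\log c_0,\qquad h_F(\tau)\ge-K+b\tau$$
place a minimizer in a fixed compact subset of $(0,\infty)$. On every such compact set, $h_F''$ is uniformly bounded.

For the last statement of the theorem, Step 4 shows that a component exists unless $\mathcal R$ is the mean. Lemma 5 and (2) then give the lower bounds. $\square$

*Proof of Corollary 1.* For an ES/$\mathbb E$-mixture, $h_F(y)=\langle\ell_y,F\rangle$ in the preceding proof. The same grid gives $N^{\rm B}\lesssim\varepsilon^{-1/2}$.

Conversely, suppose that $N^{\rm B}\gtrsim\varepsilon^{-1}$ fails. By (2), condition (i) of Theorem 1 holds. Repeat Step 1 of its proof with test functions $h_1,h_2$ dual to $\varphi',x\varphi'$, using Lemma 4 (ii). It follows that $\varphi'$ and $x\varphi'$ are linearly dependent. Hence (7) holds with $a_3=0$, and $w''$ is a multiple of a point mass. Only case (b) with $p=1$ and case (c) remain, and Steps 3 and 4 give an ES/$\mathbb E$-mixture. $\square$

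*Proof for Example 2.* The product of the grids for $\mathrm{ES}_\alpha$ and $\mathrm{ES}_{\alpha'}$ gives $N^{\rm B}\lesssim\varepsilon^{-1}$. By (2), it remains to rule out (4).

All distributions have the same spectrum $q$, a step function with jumps at $\alpha$ and $\alpha'$. For $F\in\mathcal Z$, the function $u_F$ thus has exactly two kinks, at $F^{-1}(\alpha)$ and $F^{-1}(\alpha')$. In particular, $\mathcal Z_0$ is empty. Under (4), Lemmas 5 and 6 would place all pairs $(F^{-1}(\alpha),F^{-1}(\alpha'))$, $F\in\mathcal Z$, on one ray from the origin.

Take $F\in\mathcal Z$. One of its two quantiles is nonzero, say $F^{-1}(\alpha)$. Add to the bi-Lipschitz function $F^{-1}$ a small multiple of a Lipschitz function $\chi$ with
$$\chi(0)=\chi(1)=\chi(\alpha)=0,\qquad\chi(\alpha')=1,\qquad\int_0^1q\chi=0.$$
The result is the quantile function of another element of $\mathcal Z$, whose pair of quantiles is not on the ray. This contradiction completes the proof. $\square$
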